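# Local ℓ₁ inequalities can outperform polynomially many Lovász–Schrijver rounds for Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We compare two ways of tightening relaxations of VERTEX COVER: adding $\ell_1$ inequalities of constant support to the standard semidefinite program (SDP), and iterating the Lovász–Schrijver operator $LS_+$. For every $\epsilon>0$ we give arbitrarily large bounded-degree graphs on which the first has integrality gap at most $1+\epsilon$, while $n^{\delta}$ rounds of the second leave a gap of at least $2-\epsilon$. The support size, the degree and $\delta>0$ depend on $\epsilon$. The lower bound holds even if every round also enforces all hypermetric inequalities. On other graphs the triangle inequality alone achieves gap $1+\epsilon$, while $n^\delta$ rounds of plain $LS_+$ leave a gap of at least $1.001$.

Georgiou, Magen and Tourlakis showed that $LS_+$ matrices can violate local $\ell_1$ inequalities. Our results show that omitting such inequalities can cost the entire factor 2. The proofs rest on a general theorem that turns a gap for one round of $LS_+$ into a gap for polynomially many rounds.

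## 1 Introduction

The VERTEX COVER problem asks for a smallest set of vertices meeting every edge of a graph. A maximal matching gives a 2-approximation, and a recent preprint [22] proves that every smaller constant ratio is NP-hard to achieve. This settles the worst case, but it does not tell us how different relaxations compare on the same graph.

The usual semidefinite relaxation for $G=(V,E)$ is

$$
\min\ \sum_{i\in V}\frac{1+\mathbf v_0\cdot\mathbf v_i}{2}
\quad\text{s.t.}\quad
(\mathbf v_0-\mathbf v_i)\cdot(\mathbf v_0-\mathbf v_j)=0\ \ (ij\in E),\qquad
\|\mathbf v_i\|=1\ \ (i\in\{0\}\cup V).
\tag{1}
$$

There are two standard ways to go beyond it. The first is to impose inequalities valid for $\ell_1$ metrics on the squared distances. Examples are the hypermetric inequalities, the simplest being the triangle inequality

$$
\|\mathbf v_i-\mathbf v_k\|^2\le\|\mathbf v_i-\mathbf v_j\|^2+\|\mathbf v_j-\mathbf v_k\|^2. \tag{2}
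$$

The second is to apply the operator $LS_+$ of Lovász and Schrijver [19] repeatedly to the linear relaxation.

Kleinberg and Goemans [16] proved that (1) has integrality gap $2-o(1)$. The gap survives the triangle inequalities [5], the pentagonal inequalities [14], local hypermetric inequalities [9], all hypermetric inequalities [10], and the first few levels of the Sherali–Adams SDP hierarchy [3]. For $LS_+$, Georgiou, Magen, Pitassi and Tourlakis [8] obtained a gap of $2-o(1)$ for roughly $\sqrt{\log n/\log\log n}$ rounds. Schoenebeck, Trevisan and Tulsiani [24] obtained $7/6-\epsilon$ for linearly many rounds.

One might expect the second method to subsume the local part of the first, since $r$ rounds derive every valid linear inequality on $r$ vertex variables. Georgiou, Magen and Tourlakis [9, Section 4] showed that this fails for the matrix variables. At every level of $LS_+$ there are feasible matrices violating any given pure hypermetric inequality on an independent set. Their matrices, however, project into the convex hull of the vertex covers. This leaves open whether the missing inequalities affect the *value* of the relaxation. We show that the effect can be as large as possible.

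**Theorem 1** *For every $\epsilon>0$ and integer $k$ there are constants $K,\Delta,\delta>0$ and arbitrarily large $n$-vertex graphs of maximum degree at most $\Delta$ with the following properties.*

1. *SDP (1), tightened by the $\ell_1$ inequalities on at most $K$ points, has value at least $(1-\epsilon)n$.*
2. *After $\lfloor n^\delta\rfloor$ rounds of $LS_+$ the value is at most $(1/2+\epsilon)n$. This holds even if the matrix in every round must satisfy all hypermetric inequalities and all $\ell_1$ inequalities on at most $k$ points.*

Level $O(K)$ of the Lasserre hierarchy implies the relaxation in part 1. That hierarchy is known to refine $LS_+$ [17], and we obtain the following strong failure of the converse.

**Corollary 1** *For every $\epsilon>0$ there are $\delta>0$ and a fixed level of the Lasserre hierarchy that has gap at most $1+\epsilon$ on arbitrarily large graphs where $\lfloor n^\delta\rfloor$ rounds of $LS_+$ have gap at least $2-\epsilon$.*

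A separation by a constant factor already occurs for the triangle inequality.

**Theorem 2** *For every $\epsilon>0$ there are $\delta>0$ and arbitrarily large $n$-vertex graphs on which SDP (1) with (2) has gap at most $1+\epsilon$, while $\lfloor n^\delta\rfloor$ rounds of plain $LS_+$ have gap at least $1.001$.*

Other separations between hierarchies are known. For exact refutation of formulas, they follow from the rank lower bounds for lifted pebbling formulas [12]. For the *linear* hierarchies, a separation in the approximation of MAX CUT follows from [21] and [25]. The graphs of [8] with a fixed distance parameter are solved by a constant level of Lasserre [15], but for those graphs [8] gives only a constant number of rounds. We know of no earlier constant-factor separation for VERTEX COVER between a constant level of Lasserre and polynomially many rounds of $LS_+$.

One expects the reduction of [22] to yield polynomial-round gaps as well, by transporting Lasserre lower bounds as in [26]. Such graphs would be hard for Lasserre too, so they could not satisfy part 1 of Theorem 1. Our proof uses no PCPs. Its exponent $\delta$ is very small, and we do not obtain linearly many rounds.

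In outline, we start from a fixed graph $H$ that fools *one* round. We multiply $H$ by a Hamming graph over a large alphabet and keep a sparse random set of edges. A positive semidefinite matrix cannot tell the sample from the whole product, so quadratic certificates for $H$ remain available. Linear inequalities fare differently, because small subgraphs of the sample are nearly forests. We fool each round with many uncorrelated copies of the solution for $H$. Conditioning on a vertex substantially disturbs only a small set of vertices, and we can make the solution integral on that set at almost no cost elsewhere.

## 2 Preliminaries

We use a 0/1 variable $X_v$ to indicate that $v$ is *outside* the cover. The linear relaxation is then

$$P(G)=\{x\in[0,1]^V:\ x_u+x_v\le1\ \text{ for all }uv\in E\}.$$

From now on values are normalized: the value of $x$ is $1-\frac1{|V|}\sum_v x_v$, and $\mathrm{vc}(G)$ is the fraction of vertices in a minimum cover.

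A *moment matrix* is a positive semidefinite (PSD) matrix $Y$ indexed by $\{0\}\cup V$ with $Y_{00}=1$ and $Y_{0v}=Y_{vv}$. Its *mean* is the vector $x_v=Y_{0v}$. It defines a linear functional on quadratic polynomials by $\tilde{\mathbb E}1=1$, $\tilde{\mathbb E}X_v=x_v$ and $\tilde{\mathbb E}X_uX_v=Y_{uv}$. Taking the Gram matrix of $\mathbf v_0$ and the vectors $(\mathbf v_0-\mathbf v_v)/2$ identifies solutions of (1) with moment matrices that vanish on the edges.

**Metrics and $\ell_1$ inequalities** Up to a factor 4, the squared distances in (1) are

$$d(0,v)=x_v,\qquad d(u,v)=x_u+x_v-2Y_{uv}.$$

An *$\ell_1$ inequality* is a homogeneous linear inequality valid for all cut metrics. For a family $\mathcal F$ of such inequalities, $\mathrm{sdp}_{\mathcal F}(G)$ is the optimum of (1) when each member of $\mathcal F$ is imposed on every tuple of points of $\{0\}\cup V$, with repetitions allowed.

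The hypermetric inequalities say that $\tilde{\mathbb E}[L(L-1)]\ge0$ for every linear form $L$ with integer coefficients. We call $Y$ *hypermetric* if this holds also when $L$ has an integer constant term. Equivalently,

$$
\tilde{\mathbb E}L^2-(\tilde{\mathbb E}L)^2\ \ge\ \psi(\tilde{\mathbb E}L),\qquad \psi(s)=\{s\}(1-\{s\}), \tag{3}
$$

where $\{s\}$ is the fractional part. Note that $\psi(s)$ is the least variance of an integer random variable with mean $s$. Hence $\psi$ is subadditive.

We call $Y$ *$k$-tight* if it is hypermetric and, on any set of at most $k$ vertices, agrees with the moments of some 0/1 random vector. Such a matrix satisfies every $\ell_1$ inequality on at most $k$ points.

**Lift-and-project** We treat two versions of $LS_+$ together. In the plain version every moment matrix is *admissible*. In the $k$-tight version only the $k$-tight matrices are.

For a literal $\Lambda\in\{X_v,1-X_v\}$ with $\tilde{\mathbb E}\Lambda>0$, the *conditional mean* given $\Lambda$ is the vector $(\tilde{\mathbb E}[\Lambda X_u]/\tilde{\mathbb E}\Lambda)_{u\in V}$. If $\tilde{\mathbb E}\Lambda=0$, all the numerators vanish because $Y$ is PSD.

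For convex $C\subseteq[0,1]^V$, let $N(C)$ be the set of means of admissible matrices whose conditional means all lie in $C$. The plain version of $N$ is the operator $N_+$ of [19]. In either version $N$ is monotone and $N(C)$ is a convex subset of $C$. We write $\mathrm{ls}^r(G)$ for the least value of a point of $N^r(P(G))$.

Given an admissible matrix $Z$, we can *glue* copies of it as follows. Take several copies of its variables, declare variables in different copies uncorrelated, and assign to each $v\in V$ either one of these variables or one of the constants $0,1$.

**Fact:** Glued matrices are admissible, and so are convex combinations of admissible matrices.

Indeed, the covariance matrix of the copies is block diagonal and PSD. Variances add over copies, so subadditivity of $\psi$ gives (3). Local distributions are obtained by taking products over the copies. All the conditions are preserved by convex combinations.

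## 3 Construction and proof

We begin with a graph that fools one round. Let $c$ be an even integer, let $\lambda=1-1/c$, and let $q$ be a multiple of $4c$. The *Frankl–Rödl graph* has vertex set $\{-1,1\}^q$, with $u,v$ adjacent when $t_{uv}:=u\cdot v/q$ equals $-\lambda$. Adjacent vertices are thus at the even Hamming distance $(1-\frac1{2c})q$. Frankl and Rödl [7] proved that, for fixed $c$, its largest independent set has density tending to 0 as $q\to\infty$.

The matrix in the next lemma is of the type used in [5, 8, 9, 10].

**Lemma 1** *For every $0<\epsilon<1/4$ and every $k$, some Frankl–Rödl graph $H$ has $\mathrm{vc}(H)\ge1-\epsilon$ and, in the $k$-tight version, $\mathrm{ls}^1(H)\le1/2+\epsilon$.*

**Proof:** Put $p=1/2-\epsilon$. We may increase $k$ so that $k\ge\max\{3,1/(4\epsilon p)\}$. Consider

$$g(t)=\lambda^{-2}\Big(t+\frac{t^c}{c\lambda^{c-1}}\Big).$$

This polynomial is convex, with minimum $g(-\lambda)=-1$, and $g(t)=t+O(1/c)$ uniformly on $[-1,1]$. Define $Z$ to have all means $p$ and

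$$Z_{uv}=p^2(1+g(t_{uv}))\qquad(u\ne v).$$

Then $Z$ is nonnegative and vanishes on edges. Its covariance matrix is $p^2(g(t_{uv}))_{u,v}+\nu I$, where $\nu=p-p^2(1+g(1))=2\epsilon p-O(1/c)$. The first summand is PSD because $g$ has nonnegative coefficients, and $\nu\ge\epsilon p$ for large $c$.

We next find local distributions. Take any random subset of $[k]$ with all marginals $1/2$, and keep each of its elements independently with probability $2p$. Let $\mathcal T$ be the compact set of first and second moments obtained in this way.

The moments of arbitrary distributions on $\{0,1\}^k$ form a polytope. It is defined by finitely many inequalities $\tilde{\mathbb E}f\ge0$, where $f$ is multilinear, quadratic and nonnegative on $\{0,1\}^k$. Suppose that one of these is tight at a point of $\mathcal T$. The corresponding distribution gives positive probability to the empty set and to every singleton, so $f$ vanishes on all of these. Thus $f$ is a nonnegative combination of products $X_uX_v$, and its inequality holds for every nonnegative matrix. Each remaining inequality holds on a neighbourhood of $\mathcal T$. Consequently there is $\tau=\tau(k,p)>0$ such that all nonnegative moment vectors within $\tau$ of $\mathcal T$ lie in the polytope.

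On any $k$ vertices, the moments $p$ and $p^2(1+t_{uv})$ belong to $\mathcal T$: start from the set $\{v:v_i=\sigma\}$ for a random coordinate $i$ and a random sign $\sigma$. The entries of $Z$ are within $O(1/c)$ of these. So for large $c$, independently of $q$, any $k$ vertices have a distribution agreeing with $Z$.

This gives (3) for forms on at most $k$ vertices. A form with larger support has variance at least $\nu k\ge1/4$, so it also satisfies (3). Hence $Z$ is $k$-tight. Its distributions on triples are supported on independent sets, so its conditional means lie in $P(H)$. Finally take $q$ large. $\square$

Our main technical result applies to every graph.

**Theorem 3** *Fix a graph $H$, a family $\mathcal F$ of $\ell_1$ inequalities, $\epsilon>0$, and either version of $LS_+$. There are $\Delta,\delta>0$ and arbitrarily large $n$-vertex graphs $G$ of maximum degree at most $\Delta$ such that*

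$$
\mathrm{vc}(G)\le \mathrm{vc}(H)+\epsilon,\qquad
\mathrm{sdp}_{\mathcal F}(G)\ge\mathrm{sdp}_{\mathcal F}(H)-\epsilon,\qquad
\mathrm{ls}^{\lfloor n^\delta\rfloor}(G)\le\mathrm{ls}^1(H)+\epsilon.
$$

To deduce Theorem 1, take $H$ from Lemma 1 and let $\mathcal F$ consist of all $\ell_1$ inequalities on $K=|V(H)|+1$ points. Then $\mathrm{sdp}_{\mathcal F}(H)=\mathrm{vc}(H)$ by [14, Theorem 2]. For completeness, here is the reason. The metric of a feasible $Y$ is a nonnegative combination of cuts, so $Y_{uv}=\sum_{S\ni u,v}w_S$ with $w_S\ge0$. Only independent sets $S$ can occur. If $\alpha$ is the independence number, then

$$\Big(\sum_vx_v\Big)^2\le\sum_{u,v}Y_{uv}=\sum_Sw_S|S|^2\le\alpha\sum_vx_v,$$

and so $\sum_v x_v\le\alpha$. Applying Lemma 1 and Theorem 3 with $\epsilon/2$ now gives Theorem 1.

The idea behind Theorem 3 is that $LS_+$ passes only a mean from one round to the next, so we may choose new correlations each time. We cover $G$ by many overlapping clusters, each carrying its own copy of the solution for $H$. After conditioning on a vertex we stop using the clusters near it. A vertex that loses few of its clusters has its mean changed only slightly. The vertices that lose many form a small set, which spans a near-forest and can be made integral.

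**Proof: [of Theorem 3]** We assume $\epsilon<1/10$ and prove the three bounds with error $6\epsilon$. Let $h=|V(H)|$. By compactness there is $D\ge1$ with the following property:

$(*)$ Every moment matrix on $V(H)$ that satisfies $\mathcal F$ and has $|Y_{ab}|\le6/\sqrt D$ on all edges has value at least $\mathrm{sdp}_{\mathcal F}(H)-\epsilon$.

Set

$$
\ell=\lceil1/\epsilon\rceil,\qquad \gamma=\frac1{6\ell},\qquad \Delta=\Big\lceil\frac{10hD}{\epsilon}\Big\rceil,\qquad \eta=\frac{\epsilon}{2\Delta},\qquad \kappa=\frac{\epsilon^3}{24h},
$$

and fix an integer $j$ with $(1-\eta)^j\le\kappa/(\Delta+1)$. We then choose a sufficiently large constant $m$, and finally let $M\to\infty$.

**The graph** The *host graph* has vertex set $V_0=V(H)\times[M]^m$. It joins $(a,y)$ to $(b,y')$ when $ab\in E(H)$ and $y,y'$ differ in exactly one coordinate. We call $a$ the *label* of $(a,y)$. Let $G_0$ keep each host edge independently with probability $\pi=D/(m(M-1))$.

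**Lemma 2** *For large $m$ and all sufficiently large $M$, some outcome $G_0$ has an induced subgraph $G=(V,E)$ such that:*

1. *$n=|V|\ge(1-\epsilon)|V_0|$, and $G$ has maximum degree at most $\Delta$.*
2. *Every connected subgraph of $G$ with $w\le M^{j+1}$ vertices has fewer than $w-1+\gamma w$ edges.*
3. *If a moment matrix on $V_0$ vanishes on $E(G_0)$, then for each $ab\in E(H)$ its average over the host edges with labels $a,b$ has absolute value at most $6/\sqrt D$.*

**Proof:** We first recall the edge-isoperimetric bound for Hamming graphs. Let $y$ be uniform in $T\subseteq[M]^m$, and let $f_i(y)$ count the points of $T$ that agree with $y$ outside coordinate $i$. The entropy of $y_i$ given the other coordinates is $\mathbb E\log f_i$, so the chain rule gives $\sum_i\mathbb E\log f_i\le\log|T|$. By concavity, $f-1\le(M-1)\log_Mf$ for $1\le f\le M$. The average Hamming degree in $T$ is therefore at most $(M-1)\log_M|T|$. Projecting to $[M]^m$, we see that $w\le M^{j+1}$ host vertices span at most $h^2(j+1)(M-1)w/2$ host edges.

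A subgraph violating part 2 contains a spanning tree and $\lceil\gamma w\rceil$ further edges. At most $(4hm(M-1))^{w-1}$ host trees with $w$ vertices contain a given vertex. Using $\binom{a}{b}\le(ea/b)^b$, the probability that this vertex lies in a violating subgraph of size $w$ is at most

$$
(4hD)^w\Big(\frac{2h^2(j+1)D}{\gamma m}\Big)^{\gamma w}\le(\epsilon/20)^w
$$

when $m$ is large. These probabilities sum to at most $\epsilon/10$. By Markov's inequality, a vertex has degree above $\Delta$ with probability at most $\epsilon/10$. Delete all vertices of these two kinds. With probability at least $4/5$ we delete at most $\epsilon|V_0|$ vertices, which gives parts 1 and 2.

For part 3, let $B$ be the $M^m\times M^m$ adjacency matrix of $G_0$ between labels $a$ and $b$. For sign vectors $s,t$, the quantity $s^{\mathsf T}(B-\mathbb EB)t$ is a sum of independent centred variables bounded by 1, with total variance at most $DM^m$. By Bernstein's inequality it exceeds $3\sqrt D M^m$ with probability at most $e^{-9M^m/4}$. There are $4^{M^m}$ pairs $s,t$, so with probability $1-o(1)$ this happens for no pair and no edge $ab$.

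A moment matrix $Y$ is a Gram matrix of vectors of length at most 1. Grothendieck's inequality, whose constant is below 2, thus gives

$$\Big|\sum_{u,v}(B-\mathbb EB)_{uv}Y_{uv}\Big|\le6\sqrt DM^m.$$

If $Y$ vanishes on $E(G_0)$, the left side is $DM^m$ times the absolute value of the average in question. $\square$

**The first two bounds** The vertices whose labels lie in a cover of $H$ form a cover of $G$. Hence $\mathrm{vc}(G)\le\mathrm{vc}(H)/(1-\epsilon)\le\mathrm{vc}(H)+2\epsilon$.

Now let $Y$ be feasible for $\mathrm{sdp}_{\mathcal F}(G)$, with mean $x$, and extend it by zeros to $V_0$. The new points coincide with the point 0, so $\mathcal F$ still holds. Choose a random axis-parallel line of $[M]^m$ and random distinct points $y_a$ on it, one for each $a\in V(H)$. Let $\bar Y$ be the expected submatrix of $Y$ on $0$ and the vertices $(a,y_a)$.

Then $\bar Y$ is a moment matrix satisfying $\mathcal F$, and its edge entries are exactly the averages in part 3 of Lemma 2. By $(*)$,

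$$\frac1{|V_0|}\sum_vx_v\le1-\mathrm{sdp}_{\mathcal F}(H)+\epsilon.$$

Since $n\ge(1-\epsilon)|V_0|$, we get $\mathrm{sdp}_{\mathcal F}(G)\ge\mathrm{sdp}_{\mathcal F}(H)-4\epsilon$.

**Making small sets integral** It remains to fool many rounds. The following lemma is of a kind used in [1].

**Lemma 3** *If $W$ is a subgraph of $G$ with at most $M^{j+1}$ vertices, then every point of $(1-\epsilon)P(W)$ is the mean of a random independent set of $W$.*

**Proof:** We show that $W$ has a homomorphism to the cycle $C_{2\ell+1}$. Any two vertices of this cycle, equal or not, are joined by walks of every length at least $2\ell$.

A minimal counterexample is connected and has minimum degree at least 2. Say it has $w$ vertices and $w-1+g$ edges, so that $1\le g<\gamma w$. If it is a cycle, its length exceeds $6\ell$, and the homomorphism exists. Otherwise, suppressing vertices of degree 2 leaves a multigraph of minimum degree at least 3, which has at most $3(g-1)$ edges. So there is a path, possibly closed, of length at least $w/(3g)>2\ell$ whose inner vertices have degree 2. Delete these inner vertices, map the rest by minimality, and extend along the path. This is a contradiction.

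Pulling back a random maximum independent set of $C_{2\ell+1}$ gives an independent set $I$ containing each vertex with probability $\ell/(2\ell+1)\ge(1-\epsilon)/2$. Every extreme point $x$ of $P(W)$ has coordinates in $\{0,\frac12,1\}$ [20]. The set $\{v:x_v=1\}\cup\{v\in I:x_v=\frac12\}$ is independent, and its mean dominates $(1-\epsilon)x$. Discarding vertices at random and taking convex combinations finishes the proof. $\square$

Let $r$ be the number of rounds, to be fixed below. Put $\zeta=\epsilon^2/(2hr)$, and let $R$ be the least integer with $(1-\epsilon)^{R-1}\le\zeta/2$. Call a vertex *open* in a vector if its coordinate lies strictly between 0 and 1.

**Lemma 4** *Let $x\in(1-\epsilon)^2P(G)$, and suppose that at most $M^{j+1}$ vertices are within distance $R$ of a set $U\subseteq V$. There is a random $z\in[0,1]^V$ with $\mathbb Ez\ge x$ such that, in every outcome:*

1. *$z$ vanishes wherever $x$ does, and on all neighbours of vertices with $z_v=1$.*
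2. *Every open vertex $v$ of $z$ lies outside $U$ and has $z_v\le x_v+\zeta$.*

**Proof:** By Lemma 3, the $R$-neighbourhood of $U$ carries a random independent set $I$ with marginals $x_v/(1-\epsilon)$. Independently choose $\rho\in\{1,\dots,R\}$ with $\Pr[\rho>t]=(1-\epsilon)^t$ for $0\le t<R$. For $v$ at distance $t$ from $U$, set

$$
z_v=\begin{cases}\mathbf 1[v\in I]&t<\rho,\\ 0&t=\rho,\\ (1+\zeta)x_v&t>\rho.\end{cases}
$$

Both properties follow, since $(1+\zeta)x_v<1$.

If $t=0$, then $\mathbb Ez_v=x_v/(1-\epsilon)$. If $1\le t<R$, then

$$\mathbb Ez_v\ge(1-\epsilon)^t\frac{x_v}{1-\epsilon}+\big(1-(1-\epsilon)^{t-1}\big)x_v=x_v.$$

If $t\ge R$, then $\mathbb Ez_v\ge(1-\zeta/2)(1+\zeta)x_v\ge x_v$. $\square$

**Clusters** A *cluster* is a pair $(S,\sigma)$ with $S\subseteq[m]$ and $\sigma\in[M]^S$. Its *weight* is $\eta^{|S|}(1-\eta)^{m-|S|}$, and it *contains* $(a,y)$ if $y|_S=\sigma$. The clusters containing a given vertex have total weight 1.

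Let $\Phi(v)$ be the set of clusters containing $v$ or a neighbour of $v$ in $G$. Each neighbour differs from $v$ in one coordinate. So the clusters of $\Phi(v)$ that do not contain $v$ have total weight at most $\eta\Delta=\epsilon/2$.

For $A\subseteq V$, call a cluster *dead* if it lies in $\bigcup_{u\in A}\Phi(u)$, and *live* otherwise. Let $\kappa_A(v)$ be the weight of the dead clusters in $\Phi(v)$, and let $U_A=\{v:\kappa_A(v)>\kappa\}$.

**Lemma 5** *There is a constant $C$, independent of $M$ and $r$, such that if $1\le|A|\le r$ then at most $M^j(2r)^C$ vertices are within distance $R$ of $U_A$.*

**Proof:** Let $Q\subseteq[M]^m$ be the projection of $A$ and its neighbours, so that $|Q|\le r(\Delta+1)$. If $v\in U_A$, then $v$ or one of its neighbours, say $(a,y)$, is contained in dead clusters of weight more than $\kappa/(\Delta+1)$.

Let $T$ be the set of coordinates $i$ in which $y$ agrees with no point of $Q$. A dead cluster $(S,y|_S)$ has $S\cap T=\emptyset$. Such clusters have weight at most $(1-\eta)^{|T|}$, and hence $|T|<j$. Therefore

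$$|U_A|\le(\Delta+1)\,h\,2^mM^j\,(r(\Delta+1))^m.$$

Passing to the $R$-neighbourhood multiplies this by at most $(\Delta+1)^R$, and $R=O(\log 2r)$. $\square$

Fix $r=\lfloor M^{1/C}/2\rfloor$, so that Lemma 4 applies to all these sets $U_A$. Since $n\le hM^m$, we have $r\ge n^\delta$ for $\delta=1/(2Cm)$ and large $M$.

**The induction** Take an admissible matrix attaining $\mathrm{ls}^1(H)$. Mix it, with weight $\epsilon$, with the moment matrix of a uniformly random singleton. The result $Z$ is admissible, and its mean $p$ and all its conditional means lie in $P(H)$. Moreover $p_a\ge\epsilon/h$ for all $a$, and $p$ has value at most $\mathrm{ls}^1(H)+\epsilon$. For $v\in V$ with label $a$, write $p_v=p_a$.

For $0\le t\le r$, call $x\in[0,1]^V$ *$t$-good* if the neighbours of its 1-coordinates are 0, and there is $A\subseteq V$ with $|A|\le t$ such that every open vertex $v$ satisfies

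$$
\kappa_A(v)\le\kappa,\qquad x_v\le(1-4\epsilon)p_v+\frac{12}{\epsilon}\kappa_A(v)+t\zeta. \tag{4}
$$

The last two terms add up to at most $\epsilon^2/h\le\epsilon p_v$. So open vertices have

$$x_v\le(1-3\epsilon)p_v. \tag{5}$$

Let $\mathcal K_t$ be the convex hull of the $t$-good vectors. By (5), $\mathcal K_t\subseteq P(G)$. Setting a coordinate to zero preserves goodness, so $\mathcal K_t$ contains every nonnegative vector dominated by one of its points.

**Lemma 6** *For $t<r$, every $t$-good vector lies in $N(\mathcal K_{t+1})$.*

**Proof:** Let $x$ be $t$-good with set $A$. Give each live cluster an independent exponential clock whose rate is its weight. For open $v$, let $\phi(v)$ be the live cluster of $\Phi(v)$ that rings first. Call $v$ *active* if $\phi(v)$ contains $v$. The live weight in $\Phi(v)$ is at least $1-\kappa\ge1/2$, so

$$\alpha_v:=\Pr[v\text{ is active}]\ge1-\epsilon.$$

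If $u$ and $v$ are adjacent and both active, then $\phi(u)\in\Phi(v)$ and $\phi(v)\in\Phi(u)$. This forces $\phi(u)=\phi(v)$.

Independently, *keep* each open $v$ with probability

$$\theta_v=\frac{x_v}{\alpha_vp_v}\le\frac{1-3\epsilon}{1-\epsilon}\le(1-\epsilon)^2.$$

For each outcome, glue one copy of $Z$ for each live cluster. An open vertex $v$ that is active and kept receives the variable of its label in the copy $\phi(v)$. Other open vertices receive 0, and vertices that are not open receive the constant $x_v$. Let $Y$ be the average of these matrices. It is admissible by the Fact, and its mean is $x$.

Conditioning on a vertex that is not open returns $x$, which is $(t+1)$-good. So let $x'$ be a conditional mean of $Y$ given $X_v$ or $1-X_v$, with $v$ open. Put $A'=A\cup\{v\}$.

*The change in each coordinate.* Let $u\ne v$ be open in $x$, and let $s$ be the live weight of $\Phi(u)\cap\Phi(v)$. Then $\kappa_{A'}(u)=\kappa_A(u)+s$. The cluster $\phi(u)$ lies in this intersection with probability at most $2s$. In particular,

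$$\beta:=\Pr[u,v\text{ are active and }\phi(u)=\phi(v)]\le2s.$$

Suppose we give $u$ independent copies of the shared clocks. Its activity becomes independent of that of $v$, and changes only if a shared cluster rings first for $u$ in one of the two experiments. Hence

$$\beta':=\Pr[u,v\text{ are active}]-\alpha_u\alpha_v\quad\text{satisfies}\quad|\beta'|\le4s.$$

If $a,b$ are the labels of $u,v$, then

$$Y_{uv}-x_ux_v=\theta_u\theta_v\big(\beta'p_ap_b+\beta(Z_{ab}-p_ap_b)\big).$$

Since $0\le Z_{ab}\le p_b$, this has absolute value at most $6s\theta_vp_b\le12sx_v$. To obtain $|x'_u-x_u|$ we divide by $x_v$ or by $1-x_v\ge\epsilon$. In both cases

$$x'_u\le x_u+\frac{12}{\epsilon}\big(\kappa_{A'}(u)-\kappa_A(u)\big). \tag{6}$$

*The edge constraints.* Each glued matrix has its conditional means in $P(G)$. Indeed, an edge with a constant endpoint has an endpoint equal to 0. Any other edge is mapped to an edge of $H$ within a single copy of $Z$. On that copy the conditional mean is either $p$ or a conditional mean of $Z$.

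This is true however the vertices are kept. Let $\hat x\in P(G)$ be the conditional mean, given the same literal, in the experiment that keeps every open vertex other than $v$ with certainty. By independence, $x'_u=\theta_u\hat x_u$ for open $u\ne v$, and $x'$ agrees with $\hat x$ elsewhere. We can therefore write

$$x'=\mathbf 1_I+x'',\qquad x''\in(1-\epsilon)^2P(G),$$

where $I$ is the independent set of 1-coordinates of $x'$. The vector $x''$ vanishes on $I$ and its neighbours, and is supported on open vertices of $x$ other than $v$.

*The repair.* Apply Lemma 4 to $x''$ and $U_{A'}$. In every outcome, the neighbours of the 1-coordinates of $\mathbf 1_I+z$ are 0. An open vertex $u$ of $\mathbf 1_I+z$ was open in $x$, has $\kappa_{A'}(u)\le\kappa$, and has $z_u\le x'_u+\zeta$. By (4) and (6), the vector $\mathbf 1_I+z$ is $(t+1)$-good with set $A'$. Its expectation dominates $x'$, so $x'\in\mathcal K_{t+1}$. $\square$

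By Lemma 6 and convexity, $\mathcal K_t\subseteq N(\mathcal K_{t+1})$ for all $t<r$. Hence $\mathcal K_0\subseteq N^r(P(G))$. The vector $x_v=(1-4\epsilon)p_v$ is 0-good. At most an $\epsilon$ fraction of $V_0$ was deleted, so the value of $x$ exceeds that of $p$ by at most $5\epsilon$. Thus $\mathrm{ls}^r(G)\le\mathrm{ls}^1(H)+6\epsilon$, which proves Theorem 3. $\square$

## 4 Triangle inequalities vs. Lovász–Schrijver SDP lift-and-project

We now prove Theorem 2. Throughout, $LS_+$ is the plain version and $\mathcal F$ consists of the triangle inequality. By Theorem 3, it suffices to find one graph on which $\mathrm{sdp}_{\mathcal F}$ is exact while one round of $LS_+$ has gap above $1.001$. We first separate the two relaxations on a line graph, and then modify the graph to make the SDP exact.

Start with the complete bipartite graph between $A=\{a_1,a_1',a_2,a_2',a_3,a_3'\}$ and $B=\{1,2,3\}$. Add the edges $e_1=a_1a_1'$ and $e_2=a_2a_2'$, and a path $a_3,c,c',a_3'$ with middle edge $f=cc'$. The resulting graph $J$ has 11 vertices and 23 edges. Let $H_0$ be its line graph.

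**Lemma 7** *Some $x\in N(P(H_0))$ has $\sum_ex_e=\frac{11}2$. Every solution of (1) and (2) for $H_0$ has $\sum_ex_e\le\frac{11}2-\frac1{22}$.*

**Proof:** For the upper bound, put $T_w=1-\sum_{e\ni w}X_e$ for each vertex $w$ of $J$. The edge constraints give $\tilde{\mathbb E}T_w^2=\tilde{\mathbb E}T_w$. With $L=X_{e_1}+X_{e_2}-X_f$, we have the identity

$$\sum_{a\in A}T_a-\sum_{b\in B}T_b-T_c-T_{c'}=1-2L.$$

The triangle inequality $d(e_1,e_2)\le d(e_1,f)+d(f,e_2)$ says that $\tilde{\mathbb E}[L(L-1)]\ge0$. By Cauchy–Schwarz,

$$1\le\tilde{\mathbb E}(1-2L)^2\le11\sum_w\tilde{\mathbb E}T_w=11\Big(11-2\sum_ex_e\Big),$$

which is the claimed bound.

For the first statement we give Gram vectors. Let the unit vector $\mathbf e$ represent the index 0. Let $\mathbf s_1,\mathbf s_2,\mathbf s_3$ be unit vectors orthogonal to $\mathbf e$ with sum zero, and put $\mathbf z_a=(\mathbf e-\mathbf s_i)/2$ for $a\in\{a_i,a_i'\}$. The Gram matrix $\Gamma$ of these six vectors is nonnegative with row sums $3/2$. So $I/6-\Gamma/9$ is PSD with row sums zero, and is the Gram matrix of vectors $\mathbf w_a$ with $\sum_a\mathbf w_a=0$. Assign vectors to the edges of $J$ as follows:

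- $e_1$ and $e_2$ receive $(\mathbf e+\mathbf s_1)/2$ and $(\mathbf e+\mathbf s_2)/2$.
- $a_3c$ and $c'a_3'$ receive $(\mathbf e+\mathbf s_3)/2$, and $f$ receives $(\mathbf e-\mathbf s_3)/2$.
- The edge $ab$, for $a\in A$ and $b\in B$, receives $\mathbf y_{ab}=(\mathbf z_a/3,\ \mathbf w_a\otimes\mathbf s_b)$.

All other vectors are padded with zeros. We compute

$$
\mathbf y_{ab}\cdot\mathbf y_{a'b'}=\begin{cases}\frac16\mathbf 1[a=a']&b=b',\\[2pt] \frac16\Gamma_{aa'}\mathbf 1[a\ne a']&b\ne b'.\end{cases}
$$

Each edge vector has squared length equal to its inner product with $\mathbf e$, so we have a moment matrix. All inner products are nonnegative, and the edge vectors at any vertex of $J$ sum to $\mathbf e$. In particular, the vector of every literal is a sum of edge vectors. The mean and all conditional means are therefore fractional perfect matchings of $J$. These lie in $P(H_0)$ and have total weight $11/2$. $\square$

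**Proof: [of Theorem 2]** Let $H_1$ consist of 22 disjoint copies of $H_0$, and let $H_2$ be an independent set of 120 vertices. Form $H$ by adding all edges between $H_1$ and $H_2$. It has 626 vertices.

Glue 22 copies of the matrix from Lemma 7, and put zeros on $H_2$. This gives a point of $N(P(H))$ with coordinate sum 121, so $\mathrm{ls}^1(H)\le505/626$.

On each of $H_1$ and $H_2$ separately, solutions of (1) and (2) have coordinate sum at most 120. Consider the Gram vectors of a solution for $H$. Those of $H_1$ and $H_2$ span orthogonal subspaces. Let $\mathbf e_1,\mathbf e_2$ be the projections of the vector of index 0 onto these subspaces, so that $\|\mathbf e_1\|^2+\|\mathbf e_2\|^2\le1$.

If $\mathbf e_i\ne0$, divide $\mathbf e_i$ and the vectors of $H_i$ by $\|\mathbf e_i\|$. This gives a solution for $H_i$, because the triangle inequalities are homogeneous and do not involve $Y_{00}$. Thus $H_i$ contributes at most $120\|\mathbf e_i\|^2$ to the coordinate sum, which is also true when $\mathbf e_i=0$. The total is at most 120, and the independent set $H_2$ attains it. Hence

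$$\mathrm{sdp}_{\mathcal F}(H)=\mathrm{vc}(H)=506/626.$$

Apply Theorem 3 with error $\epsilon'$. On the resulting graphs, the SDP has gap at most $(506+626\epsilon')/(506-626\epsilon')$. After $\lfloor n^\delta\rfloor$ rounds, $LS_+$ has gap at least $(506-626\epsilon')/(505+626\epsilon')$. For small $\epsilon'$, the first ratio is at most $1+\epsilon$ and the second exceeds $1.001$. $\square$

## 5 Acknowledgements

The question comes from Section 4 of [9], and several tools are borrowed. Sparse random instances that are locally feasible underlie the LP lower bounds of [1, 6, 25], and [25] also restores its invariant by making regions integral. Ghosh and Tulsiani [11] turn weak gaps into strong ones for linear hierarchies. The survival of SDP certificates under sampling is studied in [2], and our use of Grothendieck's inequality follows [13]. Using noise to make nearly realizable moments exactly realizable is in the spirit of [23]. The clocks are a form of min-wise hashing [4], and geometric radii are standard in graph decompositions [18].
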